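# Scenario-independent Hölder exponents for smoothing generic or monotone semialgebraic risk-averse equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Luna, Sagastizábal and Solodov proposed computing equilibria of markets with risk-averse agents by smoothing the average value-at-risk, and proved that accumulation points of the smoothed solutions are equilibria. We give convergence rates for this scheme. We assume that the data are semialgebraic, that decisions and prices are bounded, and that the wait-and-see feasible sets are continuous in the random data and Lipschitz in the investments. For smoothing parameter $\tau$ and tolerance $\delta$, the distance to the equilibrium set is $O((\tau+\delta)^\alpha)$, with an exponent $\alpha>0$ that does not depend on the number $K$ of scenarios. The constant may depend on the instance. The estimate holds for arbitrary scenarios and almost all probabilities, for arbitrary probabilities and almost all scenarios, and for every instance of a market that is monotone scenario by scenario. General semialgebraic error bounds guarantee only an exponent that is exponentially small in $K$. Exceptional instances do occur: in one fixed three-agent game they have exponent at most $1/(K-1)$. For all instances we also prove a backward error bound in the Wasserstein distance, whose exponent and constant are both independent of $K$.

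**Keywords** stochastic equilibrium · risk aversion · smoothing · variational inequality · error bound · semialgebraic geometry.

**Mathematics Subject Classification (2020)** 90C33 · 90C15 · 49J53 · 14P10.

## 1 Introduction

Investments in electricity and gas markets are made before demand is known, by firms that dislike risk and whose production is tied together by market clearing. Models of such markets use many scenarios, each with its own production variables. The accuracy guaranteed by a solution method should therefore deteriorate as little as possible when scenarios are added.

We study the method of Luna, Sagastizábal and Solodov [14]. In their model the agents hedge with the average value-at-risk (AVaR) [17], and the equilibria solve a variational inequality (VI) with a set-valued operator. Smoothing AVaR with a parameter $\tau$ gives a single-valued VI, which is solved to a tolerance $\delta$. Their main result [14, Theorem 2] states that accumulation points, as $\tau,\delta\to0$, are equilibria. It does not estimate the error.

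Smoothed risk measures in optimization were later analyzed in [11, 15]. Bounds on the residual of the original optimality conditions are given in [19] for composite problems, and in [21] for randomized smoothing of potential games. Passing from a residual to a distance requires an error bound. For stochastic VIs this usually comes from strong monotonicity or from a regularity condition at the solution; see, for example, [5]. Such conditions often fail here. For instance, a pure AVaR agent is indifferent to small cost changes in the scenarios outside the tail, so equilibria need not be isolated.

For polynomial data, Łojasiewicz's inequality supplies a Hölder error bound without any regularity. The effective versions in [1, 12] apply to systems of given degree in $\ell$ variables, and their exponents decay at least exponentially in $\ell$. For general systems this decay is unavoidable [1, Example 1]. In an equilibrium problem $\ell$ is proportional to the number $K$ of scenarios. The exponent in [1] is independent of the number of constraints, and the one in [13] for separable sums is independent of the number of summands. Neither result removes the dependence on $K$ when the scenarios have their own variables and are linked by investments and by expectations.

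We remove that dependence for semialgebraic markets with compact feasible sets satisfying the continuity assumption (A1) below. Theorem 1 gives the rate $O((\tau+\delta)^\alpha)$, with $\alpha$ independent of $K$, in each of three situations:

- the scenarios are arbitrary and the probabilities are generic;
- the probabilities are arbitrary, for example equal, and the scenarios are generic;
- both are arbitrary and the market is monotone scenario by scenario.

In the first two cases we assume no monotonicity, uniqueness or constraint qualification, and the random data may enter the model in any semialgebraic way. Proposition 2 shows that the exceptional instances cannot be included. For every instance, Theorem 2 shows that a smoothed solution is close to an exact equilibrium for a nearby distribution, with constants that depend only on the market. We do not compute $\alpha$, and the constant in Theorem 1 depends on the instance.

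The main tool is an error bound for block systems, Proposition 1. Its proof eliminates the linking equations one at a time, so the number of steps does not involve $K$. We borrow several ideas: the penalization in Ekeland's principle [8], Yomdin's estimate of near-critical values [22], facial reduction [3] and its use for error bounds [20], Fitzpatrick's convex description of monotone operators [9], and nonanticipativity multipliers [18]. Genericity enters through the theorem of Daniilidis and Pang [6], which builds on Ioffe's Sard theorem [10].

Section 2 describes the market and the smoothing scheme. Section 3 proves the error bound and the two theorems. Section 4 gives examples that show the role of the assumptions.

Throughout, $|\cdot|$ is the Euclidean norm, $[t]^+=\max\{0,t\}$, and $\Delta_K$ is the set of probability vectors with $K$ positive entries. For a set $G$ of pairs we write $G(y)=\{w:(y,w)\in G\}$. The distance to the empty set is $+\infty$. The constant $C$ may change from line to line.

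## 2 Modelling Markets with Risk-Averse Agents

### 2.1 The Setting

There are $N$ agents. Their here-and-now decisions form a vector $z$ in a compact convex set $Z\subset\mathbb R^n$. The random data $\xi$ lie in a compact set $\Xi$. The wait-and-see variables $x\in\mathbb R^m$ must satisfy $(z,x)\in D(\xi)$, where $D(\xi)\subset Z\times\mathbb R^m$ is convex. Agent $i$ evaluates the loss $Y^i(\xi,x)$ with the risk measure

$$\rho^i(Y)=(1-\kappa^i)\,\mathbb E Y+\kappa^i\min_{u\in\mathbb R}\Big\{u+\frac{\mathbb E[Y-u]^+}{1-\varepsilon^i}\Big\},\qquad \kappa^i\in[0,1],\ \ \varepsilon^i\in(0,1).\tag{1}$$

Marginal investment costs are given by a map $a:Z\to\mathbb R^n$. Marginal wait-and-see costs depend on risk weights $s\in[0,1]^N$ through

$$\Phi(\xi,x,s)=\Phi^0(\xi,x)+\sum_{i=1}^N\lambda^i(s)\Phi^i(\xi,x)\in\mathbb R^m,\qquad \lambda^i(s)=1-\kappa^i+\frac{\kappa^is^i}{1-\varepsilon^i}.$$

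We call these data the *market*, and assume the following.

**(A1)** For all $(\xi,z)\in\Xi\times Z$, the set $D(\xi,z)=\{x:(z,x)\in D(\xi)\}$ is nonempty and compact. In the Hausdorff metric it is continuous in $(\xi,z)$, and $L$-Lipschitz in $z$ with $L$ independent of $\xi$.

**(A2)** The functions $a$, $Y^i$, $\Phi^i$ are continuous. These functions, the sets $\Xi$ and $Z$, and the graph of $D$ are semialgebraic.

By Hoffman's lemma, (A1) holds for bounded polyhedral constraints with relatively complete recourse in two common cases. One is that $\Xi$ is finite. The other is that the matrix multiplying $x$ is fixed and the remaining coefficients are continuous in $\xi$.

A semialgebraic set has *format* at most $B$ if it is a Boolean combination of sign conditions on at most $B$ polynomials of degree at most $B$ in at most $B$ variables. The coefficients are unrestricted. The format of a map is that of its graph, and the format of the market is the largest format in (A2).

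### 2.2 Exact and Smoothed Equilibria

An *instance* consists of scenarios $\boldsymbol\xi=(\xi_1,\dots,\xi_K)\in\Xi^K$, which may repeat, and probabilities $p\in\Delta_K$. Its feasible set is

$$\mathcal X=\{(z,\mathbf x):(z,x_k)\in D(\xi_k),\ k=1,\dots,K\}.$$

Following [4, 14], the smoothed risk measure replaces $[\cdot]^+$ in (1) by

$$\sigma_\tau(t)=\int_{-\infty}^t\int_{-\infty}^{r/\tau}\chi(r')\,dr'\,dr,$$

where $\chi$ is a probability density with finite first moment. After rescaling $\tau$, we may assume that $\int|r|\chi(r)\,dr\le1$. Set $\sigma_0=[\cdot]^+$. Markov's inequality gives

$$0\le[t]^+-st\le\tau\qquad\text{for all }\tau\ge0,\ t\in\mathbb R,\ s\in\partial\sigma_\tau(t).\tag{2}$$

Conversely, $s\in[0,1]$ and $[t]^+=st$ imply $s\in\partial\sigma_0(t)$.

Weights $s_1,\dots,s_K\in[0,1]^N$ are *$\tau$-admissible* at $\mathbf x$ if there is $u\in\mathbb R^N$ such that, for all $i$ and $k$,

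$$s_k^i\in\partial\sigma_\tau\big(Y^i(\xi_k,x_k)-u^i\big),\qquad \sum_kp_ks^i_k=1-\varepsilon^i.\tag{3}$$

The vectors $(p_k\lambda^i(s_k))_k$ obtained in this way are the subgradients of the risk measure of agent $i$, smoothed if $\tau>0$. For $\tau>0$ the weights are unique and continuous in $\mathbf x$ [14, Proposition 2].

A point $(z,\mathbf x)\in\mathcal X$ is a *$(\tau,\delta)$-equilibrium* if, for some $\tau$-admissible weights,

$$\max_{(z',\mathbf x')\in\mathcal X}\Big\{\langle a(z),z-z'\rangle+\sum_kp_k\langle\Phi(\xi_k,x_k,s_k),x_k-x'_k\rangle\Big\}\le\delta.\tag{4}$$

The $(0,0)$-equilibria are the exact ones, and we denote their set by $\operatorname{SOL}(\boldsymbol\xi,p)$.

*Remark 1 (Natural residual)* In [14], inexactness is measured by the natural residual $\delta'$ of the smoothed operator $F_\tau$. The projection inequality bounds the left side of (4) by $(|F_\tau(z,\mathbf x)|+\operatorname{diam}\mathcal X)\,\delta'$. Theorem 1 therefore also holds with $\delta'$ in place of $\delta$. For Theorem 2, which is uniform in $K$, the normalization (4) is needed. □

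### 2.3 Two Equilibrium Models

Both models of [14] fit this setting. In both, $a(z)=(\nabla I^i(z^i))_i$, where $I^i$ is the investment cost. The vector $\Phi^i$ equals $\nabla_{q^i}Y^i$ in the position of the production $q^i$ of agent $i$, and is zero elsewhere.

In the generalized Nash game, $x=q$, the loss $Y^i$ is the production cost $c^i$, and $\Phi^0=0$. The set $D(\xi)$ includes the shared constraint $\sum_jh^j(\xi,q^j)\le0$. The set $\operatorname{SOL}$ consists of the variational equilibria.

In the complementarity model, $x=(q,\pi)$ and $Y^i=c^i-\langle\pi,h^i\rangle$. The vector $\Phi^0$ equals $-\sum_jh^j$ in the position of the price, and is zero elsewhere. To satisfy (A1), the price $\pi\ge0$ is given an upper bound.

*Remark 2 (Uncapped prices)* Given approximate solutions of the uncapped model with bounded prices, impose a cap exceeding their bound by one. Equilibria close to these points do not touch the cap, and the format does not depend on its value. Hence Theorem 1 applies to such solutions, with exceptional sets that may depend on the cap. □

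We call the market *monotone* if, for every $\xi$, the map

$$T_\xi(z,u,x)=\Big\{\big(a(z),\ \mathbf 1-\lambda(s),\ \Phi(\xi,x,s)\big):\ s^i\in\partial\sigma_0\big(Y^i(\xi,x)-u^i\big)\text{ for all }i\Big\}$$

is monotone on $\{(z,u,x):(z,x)\in D(\xi),\ u\in\mathbb R^N\}$.

For example, consider a game with convex investment costs. Suppose that each agent with $\kappa^i>0$ has a convex cost depending only on its own production, and that $q\mapsto((1-\kappa^i)\nabla_{q^i}c^i)_i$ is monotone. Then $T_\xi$ is a monotone map plus the subdifferential of $\sum_i\kappa^i\big(u^i+[c^i-u^i]^+/(1-\varepsilon^i)\big)$, so the market is monotone. Such a game need not have a potential.

## 3 Convergence Rates for the Approximation Scheme

### 3.1 Semialgebraic Tools

For data of format at most $B$, we call a number or a format *controlled* if it is bounded by a function of $B$ alone. We use four known facts.

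**(F1)** [2, 7] A set or function defined from the data and real constants by a first-order formula of controlled length has controlled format. A semialgebraic map has a section over its image of controlled format. The domain of a semialgebraic curve splits into a controlled number of points and open intervals, and on each interval the curve is $C^1$ with monotone coordinates. A semialgebraic function on a set $S$ is continuous outside a subset of dimension less than $\dim S$.

**(F2)** [2, Proposition 2.6.1] A semialgebraic function $f:(0,1)\to\mathbb R$ satisfies $|f(r)|\le Cr^{-M}$ for small $r$, with $M$ controlled.

**(F3)** [1, Theorem 1] Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|^M\le C|f|$ for a controlled integer $M\ge1$.

**(F4)** [6] Let a semialgebraic set-valued map on $S$ have nonempty compact values in a fixed ball. Then it is locally Lipschitz relative to $S$, in the Hausdorff metric, at every point outside a semialgebraic subset of dimension less than $\dim S$.

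All Hölder exponents below are taken to be at most one.

### 3.2 An Error Bound for Block Systems

We first show that any number of blocks can be corrected with a single change of their common variable.

**Lemma 1 (Simultaneous correction)** *Let $A_1,\dots,A_K\subset\mathbb R^d\times\mathbb R^\ell$ be compact and let $\varphi_k:A_k\to\mathbb R_+$ be continuous, all of format at most $B$. Put $G_k=\varphi_k^{-1}(0)$. There are $\beta>0$, depending only on $B$, and $C,t_0>0$ with the following property.*

*For all $y\in\mathbb R^d$ and $t\in(0,t_0]$ there is $y'$ with $|y'-y|\le Ct^\beta$ such that, for every $k$ and every $w\in A_k(y)$,*

$$\varphi_k(y,w)\le t\quad\Longrightarrow\quad\operatorname{dist}(w,G_k(y'))\le Ct^\beta .$$

*Proof* Take closed balls $S,W$ with $A_k\subset S\times W$ for all $k$, and let $\psi_k=\min\{1,\operatorname{dist}(\cdot,G_k)\}$. By (F3), $\psi_k^M\le C\varphi_k$ on $A_k$ with $M$ controlled. It is therefore enough to treat $y\in S$ and $w\in W$, with $\psi_k$ in place of $\varphi_k$. We do so for every compact semialgebraic set $S$, by induction on $\dim S$. The exponent will depend only on $B$ and the format of $S$.

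For fixed $y$, apply (F3) on $W$. This gives

$$\min\{1,\operatorname{dist}(w,G_k(y))\}\le c\,\psi_k(y,w)^\gamma\qquad(w\in W),\tag{5}$$

where $1/\gamma$ is a controlled integer, the same for all $y$ and $k$. Let $c_k(y)$ be the least constant $c\ge0$ in (5). It is a finite function of controlled format.

Let $E_k$ be the set of points of $S$ at which $c_k$ is not locally bounded. This set is compact and has controlled format. By (F1) it is empty or has dimension less than $\dim S$. For $r>0$, the supremum of $c_k$ over $\{y\in S:\operatorname{dist}(y,E_k)\ge r\}$ is finite by compactness; we take it to be zero if that set is empty. By (F2), it is at most $Cr^{-M'}$ for small $r$, with $M'\ge1$ controlled. Put $r=t^{\gamma/(2M')}$.

Suppose that $\operatorname{dist}(y,E_k)\ge r$ for all $k$. Whenever $\psi_k(y,w)\le t$, the left side of (5) is then at most $Ct^{\gamma/2}$, which is less than one for small $t$. We take $y'=y$. This case includes $\dim S=0$.

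Otherwise, choose $k$ and $\hat y\in E_k$ with $|\hat y-y|<r$. Every $\psi_l$ is 1-Lipschitz, so $\psi_l(y,w)\le t$ implies $\psi_l(\hat y,w)\le2r$. Apply the induction hypothesis on $E_k$, at $\hat y$, with tolerance $2r$. There are finitely many sets $E_k$, so $C$ and $t_0$ can be chosen to serve all of them. The depth of the induction is at most $d$, so the exponent depends only on $B$. □

We now add linking equations.

**Proposition 1 (Error bound for block systems)** *Let $G_1,\dots,G_K\subset\mathbb R^d\times\mathbb R^\ell$ be compact and let $v:\mathbb R^d\times\mathbb R^\ell\to\mathbb R^e$ be polynomial, all of format at most $B$. Let $p\in\Delta_K$. There are $\alpha>0$, depending only on $B$, and $C,t_0>0$ with the following property. If $0<t\le t_0$ and*

$$(y,w_k)\in G_k\ \text{ for all }k,\qquad\Big|\sum_kp_kv(y,w_k)\Big|\le t,\tag{6}$$

*then there are $(y',w_k')\in G_k$ and $p'\in\Delta_K$ such that*

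$$\sum_kp_k'v(y',w_k')=0,\qquad |y'-y|+\max_k|w_k'-w_k|+|p'-p|\le Ct^\alpha .$$

*One can take $p'=p$ in each of the following cases:*

*(a) all the sets $G_k$ are equal;*

*(b) all the sets $G_k$ are convex and $v$ is linear.*

*Proof* **The general assertion.** We use induction on $e$, for all $B$ at once. The case $e=0$ is trivial. Let $V$ be the matrix with columns $v(y,w_k)$.

Suppose first that $|V^\top\nu|\ge\sqrt t$ for every unit vector $\nu$. Then $Vh=-Vp$ has a solution with $|h|\le\sqrt t$. For small $t$, normalizing $p+h$ gives the required $p'$.

Otherwise there is an orthogonal matrix $Q$ with $|(Qv(y,w_k))_e|\le\sqrt t$ for all $k$. We regard $(y,Q)$ as the common variable, and apply Lemma 1 to

$$A_k=\{((y,Q),w):(y,w)\in G_k,\ Q^\top Q=I\},\qquad\varphi_k=|(Qv(y,w))_e|.$$

A displacement of size $Ct^{\beta/2}$ puts all the points in the zero sets $\tilde G_k$, with a common $(y,Q)$.

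Let $\tilde v$ consist of the first $e-1$ components of $Qv$. The new points satisfy (6) for $\tilde G_k$ and $\tilde v$, with tolerance $Ct^{\beta/2}$. These data have controlled format, so the induction hypothesis makes the weighted sum of $\tilde v$ vanish. The last component of $Qv$ vanishes on every $\tilde G_k$. Since $Q$ is invertible, the weighted sum of $v$ vanishes.

**Case (a).** Write $G_k=G$. We again use induction on $e$. Keeping $y$ fixed, let $(\hat w_k)_k$ minimize

$$\Big|\sum_kp_kv(y,\tilde w_k)\Big|+\sqrt t\,\sum_kp_k|\tilde w_k-w_k|$$

over $\tilde w_k\in G(y)$. Put $b=\sum_kp_kv(y,\hat w_k)$. The minimum is at most $t$, so $|b|\le t$ and $|\hat w_k-w_k|\le\sqrt t/p_k$. If $b=0$, we are done. Otherwise put $\nu=b/|b|$ and $f=\langle\nu,v(y,\cdot)\rangle$.

Vary only the $k$th block, and use the inequality $|b+h|\le|b|+\langle\nu,h\rangle+|h|^2/(2|b|)$. For $w\in G(y)$ this gives

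$$f(w)-f(\hat w_k)+\sqrt t\,|w-\hat w_k|\ \ge\ -\frac{p_k}{2|b|}\,|v(y,w)-v(y,\hat w_k)|^2 .$$

The right side is $O(|w-\hat w_k|^2)$. Hence every $\hat w_k$ belongs to

$$\mathcal N=\big\{\hat w\in G(y):\ \hat w\text{ is a local minimizer of }f+2\sqrt t\,|\cdot-\hat w|\text{ on }G(y)\big\}.$$

This set has controlled format, whatever the values of $y$, $\nu$ and $t$.

We next show that $f(\mathcal N)$ is covered by a few short intervals. By (F1), there is a section $\omega:f(\mathcal N)\to\mathcal N$ with $f(\omega(c))=c$. Moreover, $f(\mathcal N)$ splits into at most $J$ points and open intervals, with $J$ controlled, and on each interval $\omega$ is $C^1$ with monotone coordinates. On such an interval, local minimality of $\omega(c)$ gives

$$h\le2\sqrt t\,|\omega(c-h)-\omega(c)|\qquad\text{for small }h>0 .$$

Thus $2\sqrt t\,|\omega'(c)|\ge1$. Integrating, and using monotonicity of the coordinates, we see that the interval has length at most $2\sqrt t\,\ell\operatorname{diam}G$.

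Choose a number $c_j$ in the $j$th piece, and put $c_j=0$ for unused indices $j\le J$. Let $j(k)$ label the piece containing $f(\hat w_k)$, and let $P_j=\sum_{k:\,j(k)=j}p_k$. Then

$$|f(\hat w_k)-c_{j(k)}|\le C\sqrt t,\qquad\Big|\sum_jP_jc_j\Big|\le C\sqrt t .\tag{7}$$

Define a new system with common variable $(y,Q,c)$ and block variable $(w,j)$. Let $A$ be the compact set given by

$$(y,w)\in G,\qquad Q^\top Q=I,\qquad \max_{i\le J}|c_i|\le\max_G|v|,\qquad j\in\{1,\dots,J\},$$

and put

$$\varphi=\big|(Qv(y,w))_e-c_j\big|+\Big|\sum_{i=1}^JP_ic_i\Big|.$$

These objects have controlled format, because the $P_i$ enter only as coefficients. For given $p$ there are finitely many possible vectors $(P_i)_i$, so the constants below can be chosen to serve all of them.

Take $Q$ with last row $\nu^\top$. By (7), $\varphi\le C\sqrt t$ at the $K$ points $((y,Q,c),(\hat w_k,j(k)))$. Lemma 1 moves them, by at most $Ct^{\beta/2}$, into the single set $\tilde G=\varphi^{-1}(0)$. Now apply the induction hypothesis for case (a) to $\tilde G$ and the first $e-1$ components of $Qv$.

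For small $t$, neither move changes the integer labels $j(k)$. At the resulting point, the first $e-1$ components of $Q\sum_kp_kv$ vanish. The last component is

$$\sum_kp_kc_{j(k)}=\sum_jP_jc_j=0 .$$

This proves (a).

**Case (b).** If (6) has no solution for $t=0$, then by compactness it has none for small $t$. Otherwise we translate $y$ and each $w_k$ so that the origin is a solution. The set

$$\mathcal V=\Big\{\sum_kp_kv(y,w_k):(y,w_k)\in G_k\text{ for all }k\Big\}$$

is convex and contains $0$. We use induction on $\dim\mathcal V\le e$. Let $b\in\mathcal V$ be the sum in (6). We may assume that $b\ne0$.

Suppose that $0$ is in the relative interior of $\mathcal V$. Then $-rb/|b|\in\mathcal V$ for some $r>0$ independent of $b$. Take the convex combination of the given point with a point realizing $-rb/|b|$, with weight $|b|/(r+|b|)$ on the latter. This is a solution within distance $Ct$.

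Otherwise there is a unit vector $\nu$ such that $\langle\nu,\cdot\rangle$ is nonnegative and not identically zero on $\mathcal V$. Let $S$ be the intersection of the projections of the sets $G_k$ onto the $y$-space, and let $\mathcal L$ be its linear span. On $\mathcal L$ define the proper convex functions

$$f_k(y)=\min\{\langle\nu,v(y,w)\rangle:w\in G_k(y)\}.$$

We have $\sum_kp_kf_k\ge0$ and $f_k(0)\le0$. Thus every $f_k(0)$ is zero, and $0$ minimizes the sum.

All the domains contain $S$, which has nonempty interior in $\mathcal L$. The sum rule [16, Theorem 23.8] therefore gives $\mu_k\in\partial f_k(0)$ with $\sum_kp_k\mu_k=0$. The linear function

$$\varphi_k(y,w)=\langle\nu,v(y,w)\rangle-\langle\mu_k,y\rangle$$

is nonnegative on $A_k=G_k\cap(\mathcal L\times\mathbb R^\ell)$.

The given point has $y\in S$, and $\sum_kp_k\varphi_k(y,w_k)=\langle\nu,b\rangle\le t$. Hence $\varphi_k(y,w_k)\le t/p_k$. Lemma 1 moves the blocks, by at most $Ct^\beta$, into the sets $\tilde G_k=A_k\cap\varphi_k^{-1}(0)$, with a common $y$.

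These sets are convex, contain the origin and have controlled format. Their set of weighted sums lies in $\mathcal V\cap\nu^\perp$, which has smaller dimension than $\mathcal V$. The induction hypothesis completes the proof. □

### 3.3 Convergence of Smoothed Equilibria

To write the equilibrium problem as a block system, put

$$R=\max_i\max|Y^i|+\max_i\frac1{\varepsilon^i(1-\varepsilon^i)},\qquad M_0=\max|a|+L\max|\Phi|,$$

with the maxima taken over the feasible arguments. The common variable is $y=(z,u)$ and the block variable is $w=(\xi,x,s,g)$, where $g\in\mathbb R^n$. Let $A$ be the compact set defined by

$$\xi\in\Xi,\quad(z,x)\in D(\xi),\quad u\in[-R,R]^N,\quad s\in[0,1]^N,\quad|g|\le2M_0 .$$

On $A$ define $v(w)=\big(g,(1-\varepsilon^i-s^i)_i\big)\in\mathbb R^{n+N}$ and

$$\begin{aligned}\varphi(y,w)={}&\max_{(z',x')\in D(\xi)}\big\{\langle a(z)-g,z-z'\rangle+\langle\Phi(\xi,x,s),x-x'\rangle\big\}\\&+\sum_i\big([Y^i(\xi,x)-u^i]^+-s^i(Y^i(\xi,x)-u^i)\big).\end{aligned}\tag{8}$$

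Each term is nonnegative. By (A1) and (A2), $\varphi$ is continuous, and the formats of $A$, $\varphi$ and $v$ are controlled by that of the market.

**Lemma 2 (Block form of the equilibrium conditions)** *Assume (A1) and (A2).*

*(i) If $(y,w_k)\in A$, $\varphi(y,w_k)=0$ for all $k$, and $\sum_kp_kv(w_k)=0$, then $(z,\mathbf x)\in\operatorname{SOL}(\boldsymbol\xi,p)$.*

*(ii) Every $(\tau,\delta)$-equilibrium with $\tau\le1$ can be completed to points $(y,w_k)\in A$ with*

$$\sum_kp_k\varphi(y,w_k)\le\delta+N\tau,\qquad\sum_kp_kv(w_k)=0 .$$

*Proof* (i) The second line of (8) and the last $N$ linking equations give (3) with $\tau=0$. Averaging the first line of (8) and using $\sum_kp_kg_k=0$ gives (4) with $\delta=0$.

(ii) Take $s_k$ and $u$ from (3), and write $\bar Y=\max|Y^i|$. If $u^i>\bar Y$, then (2) gives $s^i_k(u^i-\bar Y)\le\tau$ for all $k$. Averaging yields $(1-\varepsilon^i)(u^i-\bar Y)\le\tau$. In the same way, $\varepsilon^i(-\bar Y-u^i)\le\tau$. Thus $|u^i|\le R$. Also by (2), the second line of (8) is at most $N\tau$.

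It remains to choose $g_k$. The functions

$$\psi_k(z')=\langle a(z),z'-z\rangle+\min_{x'\in D(\xi_k,z')}\langle\Phi(\xi_k,x_k,s_k),x'-x_k\rangle$$

are convex and $M_0$-Lipschitz on $Z$. Extend them to $\mathbb R^n$ with the same properties, by infimal convolution with $M_0|\cdot|$. Let $z^*$ minimize $\sum_kp_k\psi_k$ on $Z$. By (4), the minimum is at least $-\delta$.

There are $\gamma_k\in\partial\psi_k(z^*)$ whose mean $\bar\gamma=\sum_kp_k\gamma_k$ satisfies $\langle\bar\gamma,z'-z^*\rangle\ge0$ for all $z'\in Z$. Put $g_k=\gamma_k-\bar\gamma$. Then $|g_k|\le2M_0$, $\sum_kp_kg_k=0$, and $z^*$ minimizes $\psi_k-\langle g_k,\cdot\rangle$ on $Z$. The first line of (8) therefore equals $-\psi_k(z^*)+\langle g_k,z^*-z\rangle$, whose mean is at most $\delta$. □

Taking $\tau=\delta=0$ shows that $\operatorname{SOL}$ is the projection of the solution set of the block system. For fixed $K$ it is therefore a semialgebraic map with compact values. Its values are nonempty by the argument of [14, Theorem 3]: Brouwer's theorem gives $(\tau,0)$-equilibria for $\tau>0$, and their completions accumulate at a solution of the block system.

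We can now state the main result.

**Theorem 1 (Rate of convergence with an exponent independent of the scenarios)** *Assume (A1) and (A2). There is $\alpha>0$, depending only on the format of the market, with the following properties.*

*For every $K$ and every instance $(\boldsymbol\xi,p)$ there are $C,\eta_0>0$ such that every $(\tau,\delta)$-equilibrium $(z,\mathbf x)$ with $\eta:=\tau+\delta\le\eta_0$ satisfies*

$$\operatorname{dist}\big((z,\mathbf x),\operatorname{SOL}(\boldsymbol\xi,p')\big)+|p'-p|\le C\eta^\alpha\quad\text{for some }p'\in\Delta_K,\tag{9}$$

$$\operatorname{dist}\big((z,\mathbf x),\operatorname{SOL}(\boldsymbol\xi',p)\big)+|\boldsymbol\xi'-\boldsymbol\xi|\le C\eta^\alpha\quad\text{for some }\boldsymbol\xi'\in\Xi^K.\tag{10}$$

*Moreover, the constants can be chosen so that*

$$\operatorname{dist}\big((z,\mathbf x),\operatorname{SOL}(\boldsymbol\xi,p)\big)\le C(\tau+\delta)^\alpha\tag{11}$$

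*in each of the following cases:*

*(i) for every $\boldsymbol\xi$, and all $p$ outside a semialgebraic subset of $\Delta_K$ of dimension less than $K-1$;*

*(ii) for every $p$, and all $\boldsymbol\xi$ outside a semialgebraic subset of $\Xi^K$ of dimension less than $K\dim\Xi$;*

*(iii) for every $\boldsymbol\xi$ and every $p$, if the market is monotone.*

*Proof* We may assume that $\eta>0$. Lemma 2(ii) gives points with $\varphi(y,w_k)\le N\eta/p_k$ and $\sum_kp_kv(w_k)=0$.

Let $A_k$ be the part of $A$ where $\xi=\xi_k$, and let $G_k$ be the zero set of $\varphi$ in $A_k$. Lemma 1 gives, within distance $C\eta^\beta$, points

$$(\tilde y,\tilde w_k)\in G_k\quad\text{with}\quad\Big|\sum_kp_kv(\tilde w_k)\Big|\le C\eta^\beta.\tag{12}$$

The general assertion of Proposition 1 and Lemma 2(i) now give (9).

The points in (12) also lie in the single set $G=\varphi^{-1}(0)\subset A$, in which $\xi$ is free to move. Proposition 1(a) and Lemma 2(i) give (10).

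For (i), apply (F4) to $\operatorname{SOL}(\boldsymbol\xi,\cdot)$ on $\Delta_K$. At every $p$ outside the exceptional set, $\operatorname{SOL}(\boldsymbol\xi,p')$ lies within $C|p'-p|$ of $\operatorname{SOL}(\boldsymbol\xi,p)$ for $p'$ near $p$. Thus (9) implies (11). For (ii), argue in the same way with $\operatorname{SOL}(\cdot,p)$ and (10).

For (iii), put $\hat D_k=\{(z,u,x):(z,x)\in D(\xi_k),\ u\in[-R,R]^N\}$. Let $H_k$ consist of the points $(y,x,h,b)$ such that $(y,x)\in\hat D_k$, $|h|\le M_1$, $|b|\le M_1$, and

$$\langle\zeta',(y,x)-(y',x')\rangle+\langle h,y'\rangle\le b\quad\text{for all }(y',x')\in\hat D_k,\ \zeta'\in T_{\xi_k}(y',x').\tag{13}$$

Here $M_1$ is a sufficiently large constant. The set $H_k$ is compact and convex, and has controlled format.

Take a point $(y,w)\in G_k$. Put $h=(g,\mathbf 1-\lambda(s))$ and $\zeta=(a(z),\mathbf 1-\lambda(s),\Phi(\xi_k,x,s))$, so that $\zeta\in T_{\xi_k}(y,x)$. Monotonicity and $\varphi(y,w)=0$ give

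$$\langle\zeta',(y,x)-(y',x')\rangle\le\langle\zeta,(y,x)-(y',x')\rangle\le\langle h,y-y'\rangle .$$

Hence $(y,x,h,\langle h,y\rangle)\in H_k$.

Apply this to the points in (12). Since $1-\lambda^i(s)=\kappa^i(1-\varepsilon^i-s^i)/(1-\varepsilon^i)$, we obtain points of the sets $H_k$, with common variable $\tilde y$, for which $|\sum_kp_k(h_k,b_k)|\le C\eta^\beta$. Proposition 1(b) gives points $(\bar y,\bar x_k,\bar h_k,\bar b_k)\in H_k$ within distance $C\eta^\alpha$, with $\sum_kp_k(\bar h_k,\bar b_k)=0$. Averaging (13) yields

$$\sum_kp_k\langle\zeta'_k,(y',x_k')-(\bar y,\bar x_k)\rangle\ge0$$

whenever $(y',x_k')\in\hat D_k$ and $\zeta_k'\in T_{\xi_k}(y',x'_k)$ for all $k$.

We finish with Minty's argument. Each $T_{\xi_k}$ is bounded, has closed graph and has convex values. Let the test point approach $(\bar y,\bar{\mathbf x})$ along a segment. In the limit, for each test point the inequality holds with some $\zeta_k\in T_{\xi_k}(\bar y,\bar x_k)$ in place of $\zeta_k'$. By the minimax theorem, one choice of the $\zeta_k$ serves all test points. Let $s_k$ be the weights defining these $\zeta_k$.

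Varying $(z',\mathbf x')$ gives (4) with $\delta=0$. Varying $u'$ shows that $\bar u^i$ minimizes

$$u\mapsto\kappa^i\Big(1-\varepsilon^i-\sum_kp_ks_k^i\Big)u\qquad\text{on }[-R,R].$$

Suppose that $\kappa^i>0$. If $\bar u^i=R$, then all $s_k^i$ are $0$ and the slope is positive, which is impossible. If $\bar u^i=-R$, then all $s_k^i$ are $1$ and the slope is negative, which is also impossible. Hence the slope is zero, and (3) holds for agent $i$.

If $\kappa^i=0$, the weights $s^i_k$ do not affect $\Phi$, and we replace them by any admissible ones. Therefore $(\bar z,\bar{\mathbf x})\in\operatorname{SOL}(\boldsymbol\xi,p)$. Taking the least of the exponents obtained above completes the proof. □

*Remark 3 (Sampled and tabulated scenarios)* Suppose that $\Xi$ has nonempty interior and the scenarios are drawn independently from a density. By (ii), estimate (11) then holds with probability one for the equally weighted sample, for every $K$, with the same $\alpha$.

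The proofs of (9), (i) and (iii) use only the format of the data at each fixed $\xi_k$. They therefore apply when $\Xi$ is an arbitrary finite list of scenarios with polynomial costs and polyhedral constraints satisfying (A1). The exponent then depends only on the size and degrees of a single scenario problem. □

The constants in Theorem 1 depend on the instance. If scenarios are allowed to split, there is a backward estimate without this dependence. Let $\mu(\boldsymbol\xi,p,\mathbf x)$ be the measure that puts mass $p_k$ at $(\xi_k,x_k)$, and let $W_1$ be the Wasserstein distance of order one.

**Theorem 2 (Distribution-free backward error)** *Assume (A1) and (A2). There are $\alpha,C,\eta_0>0$, depending only on the market, with the following property. Let $(z,\mathbf x)$ be a $(\tau,\delta)$-equilibrium of any instance $(\boldsymbol\xi,p)$ with any number $K$ of scenarios, and let $\tau+\delta\le\eta_0$. Then there are an instance $(\boldsymbol\xi',p')$ with at most $(n+N+1)K$ scenarios and a point $(z',\mathbf x')\in\operatorname{SOL}(\boldsymbol\xi',p')$ such that*

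$$|z-z'|+W_1\big(\mu(\boldsymbol\xi,p,\mathbf x),\mu(\boldsymbol\xi',p',\mathbf x')\big)\le C(\tau+\delta)^\alpha .$$

*Proof* In this proof all constants depend only on the market. Put $e=n+N$ and $t=\sqrt{\tau+\delta}$, which we may assume positive, and take $(y,w_k)$ from Lemma 2(ii).

By Markov's inequality, the indices with $\varphi(y,w_k)>t$ have total probability at most $Nt$. Discard them and normalize the remaining probabilities, obtaining $\tilde p$. This changes $\mu$ by at most $Ct$ in $W_1$, and the vector $b=\sum_k\tilde p_kv(w_k)$ satisfies $|b|\le Ct$.

Consider the polytope of probability vectors $\varpi$ on the retained indices with $\sum_k\varpi_kv(w_k)=b$. Each of its vertices has at most $e+1$ positive entries. By Carathéodory's theorem, $\tilde p=\sum_l\theta_l\varpi^l$ is a convex combination of at most $K$ vertices.

Let $\hat A$ be the compact set of tuples $(y,w^0,\dots,w^e,\varpi)$ in which every $(y,w^j)$ lies in $A$ and $\varpi$ is a probability vector in $\mathbb R^{e+1}$. Define

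$$\hat\varphi=\sum_{j=0}^e\varphi(y,w^j)+\Big|\sum_{j=0}^e\varpi_jv(w^j)\Big|.$$

The pair $(\hat A,\hat\varphi)$ depends only on the market. Each vertex $\varpi^l$, with the blocks in its support, defines a point of $\hat A$ at which $\hat\varphi\le Ct$. If the support has fewer than $e+1$ elements, we repeat one block with weight zero. All these points have the same $y$.

Apply Lemma 1 to the single pair $(\hat A,\hat\varphi)$. It gives one $y'$ and, for each $l$, a zero $(y',w'^{\,l,0},\dots,w'^{\,l,e},\varpi'^{\,l})$ of $\hat\varphi$ within distance $Ct^\beta$.

Form the instance whose scenario $(l,j)$ has block $w'^{\,l,j}$ and probability $\theta_l\varpi'^{\,l}_j$, omitting zero probabilities. By Lemma 2(i), these blocks define an exact equilibrium of that instance. For each $l$, the $e+1$ atoms and their weights have moved by at most $Ct^\beta$ within a bounded set. Averaging with the weights $\theta_l$ gives the assertion with $\alpha=\beta/2$. □

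## 4 Assessing the Role of the Assumptions

Consider a game with three agents, scalar decisions in $[0,1]$ and no shared constraint. Agents 1 and 2 invest $z^1$ and $z^2$, and produce $q^1=z^1$ and $q^2=z^2$. Agent 3 only produces. For $\xi=(\xi^1,\xi^2,\xi^3)\in[-1,1]^2\times[1,2]$, the costs are

$$I^1=-\tfrac12z^1,\quad I^2=0,\quad c^1=\xi^1q^1,\quad c^2=(\xi^2q^3-q^1)q^2,\quad c^3=\tfrac12(q^2+\xi^3)(q^3)^2-q^3 .$$

Take $\kappa^1=1$, $\varepsilon^1=1/2$ and $\kappa^2=\kappa^3=0$. Every agent solves a convex problem, and (A1) and (A2) hold.

**Proposition 2 (Exceptional instances exist)** *For every $K\ge2$ this market has an instance with equal probabilities and a unique equilibrium, with the following property. For each smoothing density there is $c_K>0$ such that, for all small $\tau>0$, some $(\tau,0)$-equilibrium is at distance at least $c_K\tau^{1/(K-1)}$ from the exact one.*

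*Proof* Take $\xi_k^1=(-1)^{k+1}$. Then

$$\mathbb E\,\xi^1<\tfrac12<\rho^1(\xi^1).\tag{14}$$

The exact objective of agent 1 is $(\rho^1(\xi^1)-\tfrac12)z^1$, whose only minimizer is $z^1=0$.

Since $\sigma_\tau(t)=\tau\sigma_1(t/\tau)$, the smoothed objective has the form $\tau f(z^1/\tau)$ with $f$ convex. The function $f$ differs from the exact objective by a bounded amount, so it is coercive on $\mathbb R_+$. At zero all the losses coincide, so $f'(0)=\mathbb E\,\xi^1-\tfrac12<0$. Thus $f$ has a minimizer $c>0$ on $\mathbb R_+$, and $z^1=c\tau$ is optimal for small $\tau$.

The unique best response of agent 3 is $q^3_k=1/(z^2+\xi^3_k)$. The marginal cost of agent 2 is therefore $r(z^2)-z^1$, where

$$r(t)=\frac1K\sum_k\frac{\xi_k^2}{t+\xi^3_k}.$$

Choose the numbers $\xi_k^3$ distinct. By partial fractions, there are $\xi_k^2\in[-1,1]$ and $\gamma>0$ such that

$$r(t)=\frac{\gamma\,t^{K-1}}{\prod_k(t+\xi_k^3)} .$$

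For $\tau=0$ we have $z^1=0$. Since $r>0$ on $(0,1]$, this forces $z^2=0$, and the equilibrium is unique.

For small $\tau>0$, the equation $r(z^2)=c\tau$ has a root in $(0,1)$, which gives a $(\tau,0)$-equilibrium. Since $r(t)\le\gamma t^{K-1}$, the root satisfies $z^2\ge(c\tau/\gamma)^{1/(K-1)}$. □

Thus (11), with an exponent independent of $K$, cannot hold for all instances of a general market. Monotonicity cannot be dropped from Theorem 1(iii). The exponent at the worst instance can be as small as $1/(K-1)$; we do not know whether it can be exponentially small in $K$.

*Remark 4 (Dependence on the degree and on semialgebraicity)* In the same game, replace $c^2$ by $-q^1q^2$ and take $I^2(t)=t^{j+1}/(j+1)$ for an integer $j\ge1$. For every instance satisfying the open condition (14), the exact equilibrium has $z^2=0$, while a smoothed one has $z^2=(c\tau)^{1/j}$. Hence $\alpha$ must depend on the format even for generic instances, and no transversality argument can give a linear rate in cases (i) and (ii).

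If instead $I^2$ is the convex $C^\infty$ function with derivative $e^{-1/t}$, then $z^2=1/\log(1/(c\tau))$. Smoothness of the data alone therefore gives no Hölder rate. □
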